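\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{A short proof of the null limit theorem for score-based CUSUM monitoring of risk prediction algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The score-based cumulative sum (CUSUM) chart of Feng et al.\ monitors a clinical risk prediction model while re-estimating a nuisance parameter after each patient.
Its control limits rest on a limit theorem whose proof bounds five remainder terms, two of them by exponential martingale inequalities.
We derive the theorem from one Taylor expansion, one deterministic inequality, and a weak law of large numbers for the mixed second derivatives of the log likelihood.
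The hypotheses can be read in more than one way.
Under the reading used in the original proof, the weak law is just Chebyshev's inequality.
If instead all second derivatives are bounded, as the wording of the theorem suggests, we show that the weak law follows from the other assumptions, however the covariates depend on the past.
Finally, an example shows that the theorem is false if neither reading is adopted.
\end{abstract}

\section{Introduction}

A risk prediction model that is used in the clinic influences which patients are treated, and hence which patients are available for checking it.
Consider, for example, a sepsis alert that clinicians gradually learn to trust.
The patients who remain untreated will have a case mix that drifts over time and depends on earlier events.
\citet{Feng2022} give conditions under which these patients can nevertheless be used to monitor calibration, and they propose a CUSUM chart for the purpose.
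Their main result, Theorem~4.1, approximates the underlying score process uniformly by a linear one and identifies its Gaussian limit under the null hypothesis.
(All numbering and comments refer to the arXiv paper; a conference version appeared as \citealp{Feng2024}.)

The difficulty is that a Taylor expansion produces sums of products of a random second derivative and a random estimation error, and these sums must be controlled over all time windows at once.
The original proof passes through an intermediate process and bounds five remainder terms.
Two of them are handled by truncation, an iterated sub-Gaussian estimate, a Chernoff bound, and a union bound over windows.

We use instead the fact that the rescaled estimation error varies slowly.
After it is frozen on a fixed number of blocks, a single deterministic inequality covers every window.
All that remains is a weak law of large numbers on each block, with no rate and no uniformity.
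Blocking of this kind is standard in time series econometrics; see \citet{Hansen1992}.

Isolating the weak law also exposes an ambiguity in the hypotheses.
The theorem asks for bounded second and third derivatives, but the formal assumption to which it points bounds only the mixed ones.
Its proof, in turn, uses a conditional mean where the assumptions give an unconditional one.
We prove both conclusions of the theorem if \emph{either} the mean is conditional \emph{or} all second derivatives are bounded.
The first case is the one treated by the original argument.
The second allows fully adaptive covariates and includes both models of \citet{Feng2022} when the covariates are bounded.
With neither condition the statement is false, as Example~\ref{ex:counter} shows.

\section{The monitoring problem}

Fix an integer $K>1$.
We observe covariates and outcomes $(Z_i,Y_i)$ for $i=1,\dots,mK$, and monitoring starts at time $m+1$.
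Let $\F_i$ be the $\sigma$-field generated by the first $i$ pairs.
The outcome model is a density $p(y\mid z;\theta,\delta)$, three times continuously differentiable in a nuisance parameter $\theta\in\mathbb R^p$ and a shift $\delta\in\mathbb R^d$.
We work throughout under the null hypothesis
\[
H_0:\quad Y_i\mid \F_{i-1},Z_i\ \sim\ p(\,\cdot\mid Z_i;\theta_0,0)\qquad \forall i=1,\dots,mK,
\]
which leaves the law of $Z_i$ given $\F_{i-1}$ unrestricted.

Write $\ell_i(\theta,\delta)=\log p(Y_i\mid Z_i;\theta,\delta)$.
With all derivatives evaluated at $(\theta_0,0)$, put
\begin{gather*}
s_i=\nabla_\theta\ell_i,\qquad g_i=\nabla_\delta\ell_i,\qquad H_i=\nabla_\theta\nabla_\delta\ell_i\in\mathbb R^{d\times p},\\
S_t=\sum_{i\le t}s_i,\qquad G_t=\sum_{i\le t}g_i,\qquad \Lambda_m(t)=-\sum_{i\le t}\E\nabla_\theta^2\ell_i .
\end{gather*}
We use Euclidean and operator norms.
Table~\ref{tab:symbols} collects the notation.

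\section{The score-based CUSUM}

Let $\hat\theta_{m,t}$ solve $\sum_{i\le t}\nabla_\theta\ell_i(\theta,0)=0$.
The chart statistic at time $t$ is $\max_{m<t'\le t}\|\psi_m(t',t)\|$, where
\[
\psi_m(t_1,t_2)=\sum_{i=t_1}^{t_2}\nabla_\delta\ell_i(\hat\theta_{m,i-1},0).
\]
Sums over a window $t_1,\dots,t_2$ include only monitoring times $i>m$.

\subsection{Assumptions}

The following are Assumptions 4.1--4.3 and B.1 of \citet{Feng2022} in our notation.

\begin{assumption}\label{a:gauss}
For a centered non-degenerate Gaussian process $U=(U_\theta,U_\delta)$ with values in $\mathbb R^{p+d}$,
\[
\max_{m\le t\le mK}\big\|m^{-1/2}(S_t,G_t)-U(t/m)\big\|=o_p(1).
\]
\end{assumption}

\begin{assumption}\label{a:linear}
The estimators satisfy
\[
\max_{m\le t\le mK}\sqrt m\,\big\|\hat\theta_{m,t}-\theta_0-\Lambda_m^{-1}(t)S_t\big\|=o_p(1).
\]
\end{assumption}

\begin{assumption}\label{a:matrices}
For some matrix-valued functions $\Lambda_0$ and $\bar V_0$ on $[1,K]$,
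\[
\max_{m\le t\le mK}\big\|m\Lambda_m^{-1}(t)-\Lambda_0^{-1}(t/m)\big\|\to0,
\qquad
\bar V_0(v)=\E H_{\lfloor mv\rfloor}\quad\forall v\in[1,K].
\]
\end{assumption}

\begin{assumption}\label{a:bounded}
For some $c,r>0$, all $(y,z)$, and all $\|\theta-\theta_0\|\le r$,
\[
\|\nabla_\theta\nabla_\delta\log p(y\mid z;\theta_0,0)\|\le c,
\qquad
\|\nabla_\theta^2\nabla_\delta\log p(y\mid z;\theta,0)\|\le c.
\]
\end{assumption}

\noindent The linear approximation to $\psi_m$ is
\begin{equation}\label{eq:phi}
\phi_m(t_1,t_2)=\sum_{i=t_1}^{t_2}g_i+\frac1m\sum_{i=t_1}^{t_2}\bar V_0\Big(\frac im\Big)\Lambda_0^{-1}\Big(\frac{i-1}m\Big)S_{i-1}.
\end{equation}

We make three conventions explicit.
First, the factor $1/m$ in \eqref{eq:phi} is missing from the displayed definition in \citet{Feng2022}, but is present in their proof.
Second, the maxima above include $t=m$, as they also must in that proof, since the first summand of $\psi_m$ involves $\hat\theta_{m,m}$.
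Third, $U$ has continuous paths and $\Lambda_0^{-1}$ is Riemann integrable, that is, bounded and almost everywhere continuous.
Some such convention is needed for the limit below to be determined, because the assumptions constrain $U$ and $\Lambda_0$ only at rational times.
We allow a different copy of $U$ for each $m$, provided that its law is fixed.

\subsection{Asymptotics under the null}

The two readings of the hypotheses are as follows.
\begin{itemize}
\item[(a)] \emph{Conditional mean.} $\E[H_i\mid\F_{i-1}]=\bar V_0(i/m)$ for $m<i\le mK$.
\item[(b)] \emph{Bounded second derivatives.} On the ball of radius $r$ about $(\theta_0,0)$, the Hessian of $\log p(y\mid z;\theta,\delta)$ in $(\theta,\delta)$ exists and has norm at most $c$, for all $(y,z)$.
\end{itemize}
Condition (a) enters the original proof of Theorem~4.1 at its first remainder term, where the matrices $\E[H_i\mid Z_i]-\bar V_0(i/m)$ are treated as martingale differences.
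It follows from Assumption~\ref{a:matrices} if each $Z_i$ is independent of the past, but not in general.

Condition (b) concerns only the outcome model.
The two binary models of \citet{Feng2022} have event probabilities $\operatorname{expit}((\theta+\delta)^\top z)$ and $\operatorname{expit}(\theta^\top z)+\delta^\top z$, the latter clipped to $[0,1]$.
For bounded $z$ and small $r$, these are smooth and bounded away from $0$ and $1$, so (b) and Assumption~\ref{a:bounded} hold.

\begin{theorem}\label{thm:main}
Under $H_0$, let Assumptions~\ref{a:gauss}--\ref{a:bounded} hold, together with either (a) or (b). Then
\begin{equation}\label{eq:approx}
\max_{m<t_1,t_2\le mK}\frac1{\sqrt m}\big\|\psi_m(t_1,t_2)-\phi_m(t_1,t_2)\big\|=o_p(1).
\end{equation}
Moreover, in the space of bounded functions on $\Delta=\{(\nu_1,\nu_2):1\le\nu_1<\nu_2\le K\}$ with the uniform norm,
\begin{equation}\label{eq:limit}
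\frac1{\sqrt m}\psi_m(\lfloor m\nu_1\rfloor,\lfloor m\nu_2\rfloor)
\ \Rightarrow\
U_\delta(\nu_2)-U_\delta(\nu_1)+\int_{\nu_1}^{\nu_2}\bar V_0(v)\Lambda_0^{-1}(v)U_\theta(v)\,dv .
\end{equation}
\end{theorem}

\noindent The proof is in Appendix~\ref{sec:proofs}.
Conditions (a) and (b) are used only to obtain the weak law \eqref{eq:lln} for the $H_i$, so the theorem holds under any other condition that gives this law.
Example~\ref{ex:counter} of the Appendix satisfies Assumptions~\ref{a:gauss}--\ref{a:bounded} and violates both \eqref{eq:approx} and \eqref{eq:limit}.

\section{Related work}

The monitoring framework goes back to \citet{Chu1996}, and Assumptions~\ref{a:gauss} and \ref{a:linear} resemble the high-level conditions of \citet{Dette2020}.
Limit theorems for sums that involve recursively estimated parameters were obtained by \citet{Sen1982} for regression residuals and by \citet{West1996} for forecast evaluation.
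\citet{Hjort2002} treat cumulative scores by a Taylor expansion and a law of large numbers for the Hessian.
They plug in a single full-sample estimator, so the estimation error factors out of the sum.
Our proof recovers this factorization block by block.

The blocking device is not ours.
The closest result we know is that of \citet{Hansen1992}, who shows that partial averages of a weakly dependent centered sequence, multiplied by a process with a continuous weak limit, vanish uniformly.
We prove the version we need directly, in \eqref{eq:block}.

Finally, our treatment of case (b) is an elementary instance of the converse to the martingale functional central limit theorem: under suitable integrability, a Gaussian limit forces the quadratic variation to become deterministic \citep{Rootzen1977,Ganssler1979}.
The information identity transfers this property to the Hessian.
None of the results in this section is used in our proofs.

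\section{Discussion}

The null limit of the score-based CUSUM requires only that the mixed second derivatives average out over blocks whose length is proportional to $m$.
The proof never uses that $\hat\theta_{m,i-1}$ is a function of the past, which is why exponential martingale inequalities for the remainders can be dropped.
Case (b) takes an additional argument, and in return it covers covariates that react to earlier data, the situation for which the chart was designed.

Part of the theorem survives without (a) or (b).
The matrices $H_i-\E[H_i\mid Z_i]$ are always bounded martingale differences, so our proof of \eqref{eq:approx} applies unchanged if $\E[H_i\mid Z_i]$ replaces $\E H_i=\bar V_0(i/m)$ throughout.
This is essentially Lemma~B.1 of \citet{Feng2022}.
We have not revisited their consistency result under the alternative or their bootstrap for the control limits.

\appendix

\begin{table}[ht]
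\caption{Notation}
\label{tab:symbols}
\centering
\begin{tabular}{c|l}
Symbol & Meaning\\
\toprule
$s_i,\ g_i$ & Scores for $\theta$ and $\delta$ at $(\theta_0,0)$\\
$S_t,\ G_t$ & Their partial sums, with Gaussian limits $U_\theta,\ U_\delta$\\
$H_i,\ D_i$ & Mixed second derivative, and $H_i-\E H_i$\\
$\psi_m,\ \phi_m$ & Plug-in score process and its linear approximation\\
$X=\Lambda_0^{-1}U_\theta$ & Limit of the rescaled estimation error\\
$I_1,\dots,I_n$ & Blocks of consecutive observation times
\end{tabular}
\end{table}

\section{Example in which neither reading holds}

The idea is to let a very rare outcome affect $H_i$ while leaving the limit of the scores unchanged.

\begin{example}\label{ex:counter}
Let $p=d=1$ and $\theta_0=0$.
Draw one uniform sign $W\in\{-1,1\}$ and set $Z_i=(W,\epsilon_i)$ with $\epsilon_i=2^{-i}$.
Given $z=(w,\epsilon)$, the outcome $Y=(Y',Y'',R)$ has independent coordinates, with $Y'\sim N(\theta,1)$, $Y''\sim N(\delta,1)$, and
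\[
\Pr(R=k)=\frac{\epsilon^{|k|}e^{k\tau}}{1+2\epsilon\cosh\tau},\qquad k\in\{-1,0,1\},\quad \tau=\theta+\frac{w\delta}{\epsilon}.
\]
Writing $f_\epsilon(\theta)=2\sinh\theta/(1+2\epsilon\cosh\theta)$, we have
\[
\nabla_\theta\ell_i(\theta,0)=Y_i'+R_i-\theta-\epsilon_if_{\epsilon_i}(\theta),
\qquad
\nabla_\delta\ell_i(\theta,0)=Y_i''+WR_i/\epsilon_i-Wf_{\epsilon_i}(\theta).
\]

Assumption~\ref{a:bounded} holds because $f$ is smooth in $(\epsilon,\theta)$ on $[0,1/2]\times[-1,1]$.
Since $H_i=-2W/(1+2\epsilon_i)$ and $\Lambda_m(t)=t+O(1)$, Assumption~\ref{a:matrices} holds with $\bar V_0=0$ and $\Lambda_0(v)=v$.

Under $H_0$ we have $\Pr(R_i\ne0)\le2\epsilon_i$, so almost surely only finitely many $R_i$ are nonzero.
Hence $(S_t,G_t)=\sum_{i\le t}(Y_i',Y_i'')+O_p(1)$ uniformly in $t$.
Realizing $(Y_i',Y_i'')$ as $\sqrt m\,\{U(i/m)-U((i-1)/m)\}$ for a standard planar Brownian motion $U$ gives Assumption~\ref{a:gauss}.

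The estimator is the unique root of $t\theta+\sum_{i\le t}\epsilon_if_{\epsilon_i}(\theta)=S_t$, each $f_\epsilon$ being odd and increasing.
Therefore $|\hat\theta_{m,t}|\le|S_t|/t$ and $|t\hat\theta_{m,t}-S_t|\le2\sinh|\hat\theta_{m,t}|$.
It follows that $\hat\theta_{m,t}=S_t/t+O_p(m^{-3/2})$ uniformly over $m\le t\le mK$, which gives Assumption~\ref{a:linear}.

However, $f_{\epsilon_i}(\hat\theta_{m,i-1})=2\hat\theta_{m,i-1}+o_p(m^{-1/2})$ uniformly over $m<i\le mK$, so
\[
\frac{\psi_m(m+1,mK)-\phi_m(m+1,mK)}{\sqrt m}
=-\frac W{\sqrt m}\sum_{i=m+1}^{mK}f_{\epsilon_i}(\hat\theta_{m,i-1})
=-2W\int_1^K\frac{U_\theta(v)}v\,dv+o_p(1).
\]
The leading term is a non-degenerate centered normal variable, so \eqref{eq:approx} fails.
It is independent of $U_\delta$, so the limit law of $m^{-1/2}\psi_m(m+1,mK)$ has variance greater than the value $K-1$ given by \eqref{eq:limit}.
\end{example}

\section{Proofs for the null limit}
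\label{sec:proofs}

Put $D_i=H_i-\E H_i$, so that $\|D_i\|\le2c$.
For an interval $J=[u,v)\subseteq[1,K)$, let $I(J)=\{i:(i-1)/m\in J\}$.
To \emph{cut $J$ into $n$ blocks} means to divide it into equal half-open intervals $J_1,\dots,J_n$ and set $I_j=I(J_j)$.
We always take $m\ge n$, so that $|I_j|\le mK/n$.
The letter $C$ denotes constants that depend on neither $m$ nor $n$.

\begin{lemma}\label{lem:lln}
Under the hypotheses of Theorem~\ref{thm:main}, every fixed interval $J=[u,v)\subseteq[1,K)$ satisfies
\begin{equation}\label{eq:lln}
\frac1m\sum_{i\in I(J)}D_i=o_p(1).
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Case (a).}
The $D_i$ are bounded martingale differences, so each entry of the left side has mean zero and variance $O(1/m)$.

\medskip\noindent\textbf{Case (b).}
We first record the usual properties of scores.
Let $\xi_i=(s_i,g_i)$ and $\E_i=\E[\,\cdot\mid\F_{i-1},Z_i]$.
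For $\|h\|\le r$, the likelihood ratio $L_i(h)=\exp\{\ell_i((\theta_0,0)+h)-\ell_i(\theta_0,0)\}$ satisfies $\E_iL_i(h)=1$ and $|\log L_i(h)-h^\top\xi_i|\le c\|h\|^2/2$.
Hence
\begin{equation}\label{eq:mgf}
\E_i\exp(h^\top\xi_i)\le\exp(c\|h\|^2/2).
\end{equation}
The first two derivatives of $L_i$ are bounded by $C(1+\|\xi_i\|^2)e^{\|h\|\|\xi_i\|}$, so \eqref{eq:mgf} justifies differentiating $\E_iL_i(h)=1$ twice at $h=0$. This gives
\begin{equation}\label{eq:bartlett}
\E_i\xi_i=0,\qquad \E_i[H_i+g_is_i^\top]=0.
\end{equation}
For a set $I$ of consecutive indices, iterating \eqref{eq:mgf} with $h/\sqrt{|I|}$ in place of $h$ bounds the moment generating function of $|I|^{-1/2}\sum_{i\in I}\xi_i$ by $e^{cr^2/2}$ on $\|h\|\le r$. In particular,
\begin{equation}\label{eq:fourth}
\E\Big\|\sum_{i\in I}\xi_i\Big\|^4\le C|I|^2.
\end{equation}

Now fix one entry of $H_i$ and the corresponding coordinates of $g_i$ and $s_i$, and treat all three as scalars.
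Cut $J$ into $n$ blocks and set
\[
a_j=\frac1m\sum_{i\in I_j}H_i,\qquad
q_j=\Big(\frac1{\sqrt m}\sum_{i\in I_j}g_i\Big)\Big(\frac1{\sqrt m}\sum_{i\in I_j}s_i\Big),\qquad
A=\sum_{j=1}^n a_j,\qquad Q=\sum_{j=1}^n q_j.
\]
We show that $A$ is close to $-Q$ and that $Q$ is close to a constant.
By the bound on $H_i$ and \eqref{eq:fourth}, both $\E a_j^2$ and $\E q_j^2$ are at most $C/n^2$.
By \eqref{eq:bartlett}, $a_j+q_j$ has mean zero given the data preceding $I_j$.
These variables are therefore orthogonal, and $\E(A+Q)^2\le C/n$.

Let $m\to\infty$ with $n$ fixed.
By Assumption~\ref{a:gauss}, the block sums $m^{-1/2}\sum_{i\in I_j}\xi_i$ converge jointly in law to the increments of $U$ over the $J_j$, and by \eqref{eq:fourth} their covariances converge as well.
Distinct block sums are uncorrelated, so these Gaussian increments are independent.
Thus $Q$ converges in law to a sum $Q_\infty$ of $n$ independent variables, each with second moment at most $C/n^2$ by Fatou's lemma.
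Let $\mu=\E Q_\infty$.
Since $Q$ is bounded in $L^2$, we have $\E|Q-\mu|\to\E|Q_\infty-\mu|\le C/\sqrt n$.
Consequently
\[
\E|A-\E A|\le2\E|A+\mu|\le2\E|A+Q|+2\E|Q-\mu|\le C/\sqrt n+o(1).
\]
As $A$ does not depend on $n$, and $n$ is arbitrary, \eqref{eq:lln} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $X(v)=\Lambda_0^{-1}(v)U_\theta(v)$, a process with Riemann integrable paths whose law does not depend on $m$.
Put $X_i=X((i-1)/m)$ and $M=\sup_v\|X(v)\|$.
All $o_p$ and $O_p$ terms below are uniform over times and windows.

\medskip\noindent\textbf{Expansion.}
Assumption~\ref{a:gauss} gives $S_{i-1}=O_p(\sqrt m)$, so by Assumptions~\ref{a:gauss}--\ref{a:matrices},
\begin{equation}\label{eq:mle}
\sqrt m\,(\hat\theta_{m,i-1}-\theta_0)
=\Lambda_0^{-1}\Big(\frac{i-1}m\Big)\frac{S_{i-1}}{\sqrt m}+o_p(1)
=X_i+o_p(1).
\end{equation}
With probability tending to one, all the estimators thus lie within $r$ of $\theta_0$.
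Taylor's theorem and Assumption~\ref{a:bounded} then give $\nabla_\delta\ell_i(\hat\theta_{m,i-1},0)=g_i+H_i(\hat\theta_{m,i-1}-\theta_0)+O_p(1/m)$.
Insert \eqref{eq:mle} here and in \eqref{eq:phi}.
Since a window has at most $mK$ terms and $\|H_i\|\le c$,
\begin{align}
\frac{\psi_m(t_1,t_2)}{\sqrt m}&=\frac1{\sqrt m}\sum_{i=t_1}^{t_2}g_i+\frac1m\sum_{i=t_1}^{t_2}H_iX_i+o_p(1),\label{eq:psiexp}\\
\frac{\phi_m(t_1,t_2)}{\sqrt m}&=\frac1{\sqrt m}\sum_{i=t_1}^{t_2}g_i+\frac1m\sum_{i=t_1}^{t_2}(\E H_i)X_i+o_p(1).\label{eq:phiexp}
\end{align}

\medskip\noindent\textbf{Blocking.}
Cut $[1,K)$ into $n$ blocks and let $\omega_j=\sup_{u,v\in J_j}\|X(u)-X(v)\|$.
A window consists of whole blocks and at most two partial ones.
On each whole block, replace $X_i$ by its first value in that block, which changes it by at most $\omega_j$.
On the partial blocks, use $\|D_iX_i\|\le2cM$.
As $|I_j|\le mK/n$, this gives
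\begin{equation}\label{eq:block}
\max_{t_1,t_2}\Big\|\frac1m\sum_{i=t_1}^{t_2}D_iX_i\Big\|
\le M\sum_{j=1}^n\Big\|\frac1m\sum_{i\in I_j}D_i\Big\|
+\frac{2cK}n\Big(2M+\sum_{j=1}^n\omega_j\Big).
\end{equation}
For fixed $n$, the first term on the right is $o_p(1)$ by Lemma~\ref{lem:lln}.
The second has a law that does not depend on $m$, and it tends to zero as $n\to\infty$ by Riemann's integrability criterion.
So the left side is $o_p(1)$, and subtracting \eqref{eq:phiexp} from \eqref{eq:psiexp} proves \eqref{eq:approx}.

\medskip\noindent\textbf{Limit.}
Take $t_1=\lfloor m\nu_1\rfloor$ and $t_2=\lfloor m\nu_2\rfloor$ in \eqref{eq:phiexp}.
The first term is $U_\delta(\nu_2)-U_\delta(\nu_1)+o_p(1)$, by Assumption~\ref{a:gauss} and the uniform continuity of $U$.
For the second, set $X_m=0$ and recall that $\E H_{\lfloor mv\rfloor}=\bar V_0(v)$.
This term therefore differs from $\int_{\nu_1}^{\nu_2}\bar V_0(v)X(v)\,dv$ by at most
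\[
\frac{2cM}m+c\int_1^K\big\|X_{\lfloor mv\rfloor}-X(v)\big\|\,dv .
\]
Each path of $X$ is bounded and almost everywhere continuous, so this bound is $o_p(1)$ by dominated convergence.
Together with \eqref{eq:approx}, this shows that the two sides of \eqref{eq:limit} differ by $o_p(1)$ uniformly on $\Delta$.
The law of the right side does not depend on $m$, so weak convergence follows.
\end{proof}

\end{document}
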